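# High-dimensional Parameter Transfer Without a Target Constraint: The Exact Rate of the Fused-Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused-regularizer transfers knowledge by penalizing the $\ell_1$ distance from each source parameter to a sparse target parameter. Its known minimax guarantees rely on an extra ingredient, either a constraint built from the target data or a debiasing step. This paper determines what the regularizer achieves alone. We prove a lower bound that holds simultaneously for all penalty levels and source weights in ultra-high-dimensional Gaussian regression, and a matching upper bound for M-estimators under distribution shift. The rate contains a new term of order $h^{2/3}$ in the contrast size $h$. With $K$ sources of size $n_S$, target size $n_T$ and sparsity $s$, it exceeds the minimax rate by a factor as large as $K^{1/3}\wedge(sn_T/n_S)^{1/4}$. With unweighted losses, the same rate is attained by nearly interpolating the sources, provided there are at least two. A single source can be polynomially worse than the same data cut into two halves. Finally, attaching the target to a latent center restores the minimax rate for informative sources, in one convex program tuned without knowledge of $s$ or $h$.

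**Keywords:** transfer learning, fused-regularizer, algorithmic lower bound, nonasymptotic theory, sparsity.

## 1. Introduction

A high-dimensional parameter is hard to estimate from a small target sample, and related source samples can help considerably. Suppose the target parameter is $s$-sparse and each of $K$ source parameters lies within $\ell_1$ distance $h$ of it. Write

$$N=n_T+Kn_S,\qquad \tau_T=\sqrt{\log p/n_T},\qquad \tau_S=\sqrt{\log p/n_S}.$$

In Gaussian linear regression, the minimax squared error (Li et al., 2022) is of order

$$R_*=\frac{s\log p}{N}+\min\{h^2,\ h\tau_T,\ s\tau_T^2\}.$$

A convenient way to combine the samples is to fit all tasks jointly, with an $\ell_1$ penalty on the target parameter and on each source–target difference. The TransMission estimator of He et al. (2026) minimizes this fused objective over a set built from the target data. The set is introduced to guard against negative transfer. Their implementation (their Appendix A.2) solves the unconstrained problem on a tuning grid, discards solutions outside the set, and falls back on the target-only Lasso.

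This raises a basic question. When the sources are informative, does some tuning of the unconstrained objective already attain $R_*$? If none does, what is its best rate?

### 1.1 Contribution of this paper

We show that the best rate of the unconstrained fused objective is

$$R_F=\frac{s\log p}{N}+\min\Big\{h^2,\ \ h\tau_T+(s\tau_S^2)^{1/3}(h\tau_T)^{2/3},\ \ s\tau_T^2\Big\}.\tag{1}$$

The lower bound holds without distribution shift, even if an oracle who knows the true parameter selects both penalties and a weight on the source losses after seeing the data. The upper bound holds for convex M-estimators under distribution shift. The constraint in TransMission is therefore needed for its rate even when the sources are informative.

We then study the original objective, in which all observations have equal weight. It attains (1) whenever $K\ge2$. For $K=1$ it has a different, slower rate, so splitting one homogeneous source into two artificial sources can reduce the error by a polynomial factor.

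The loss comes from placing the target at the center of the fusion penalty. With a latent center, an unconstrained program attains $R_*$ for $h\le s\tau_T$, under the sample size condition of He et al. (2026). Their Corollary 9 uses tuning that depends on $s$ and $h$, and has $C_\Sigma^2h^2$ in place of $h^2$, where $C_\Sigma$ measures distribution shift. Our bound removes both dependences.

### 1.2 Related Work

Two-step methods first learn from the sources and then correct the bias on the target (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). Among joint methods, Liu (2024) uses a fused objective, He et al. (2024a) add a debiasing step, and He et al. (2024b) introduce source weights. Li et al. (2024) impose gradient constraints, and Lim and Kolar (2026) project onto a target-certified set in multi-output regression. Li and Li (2026) study pairwise fusion for estimating all tasks under exact sparsity.

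The closest work is He et al. (2026), whose objective we analyze. The results above are upper bounds for particular procedures or lower bounds over all estimators. To our knowledge, none identifies the best rate along the fused regularization path.

Several ingredients come from earlier work. The latent-center program is the data shared Lasso of Gross and Tibshirani (2016) and Ollier and Viallon (2017), so our contribution there is its rate for the target. Its analysis uses the median-like behavior of the center, noted by Ollier and Viallon (2017); Huang et al. (2025) use medians directly. Lemma 10 is a version of the inradius bound for Gaussian polytopes (Gluskin, 1989). The proof of Theorem 7 uses a primal-dual witness (Wainwright, 2009).

### 1.3 Organization and Notation

Section 2 gives the setup, Section 3 the exact rate, and Section 4 the latent-center result. Section 5 concludes, and the appendix contains all proofs.

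We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for minimum and maximum, and $1_S$ for the indicator vector of $S$. A subscript $S$ selects coordinates or columns. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $M$ in Assumption 1. "With high probability" (w.h.p.) means with probability at least $1-p^{-c}$.

## 2. Preliminaries

Task $0$ is the target, with $n_0=n_T$ observations. Tasks $1,\dots,K$ are sources, each with $n_k=n_S\ge n_T$ observations. The true parameters lie in

$$\Theta(s,h)=\Big\{(\beta_0,\dots,\beta_K):\ \|\beta_0\|_0\le s,\ \max_k\|\beta_k-\beta_0\|_1\le h\Big\}.$$

Let $\mathcal L_k$ be the loss of task $k$, summed over its observations. The *fused estimator* $\hat b=\hat b_0$ is the target component of any solution of

$$\min_{b_0,\dots,b_K}\ \mathcal L_0(b_0)+\omega\sum_{k=1}^K\mathcal L_k(b_k)+\lambda_0\|b_0\|_1+\lambda_1\sum_{k=1}^K\|b_k-b_0\|_1.\tag{2}$$

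A *tuning* is a triple with $\omega,\lambda_0>0$ and $\lambda_1\in[0,\infty]$. Up to rescaling, $\omega=1$ gives objective (6a) of He et al. (2026). The endpoints $\lambda_1=0$ and $\lambda_1=\infty$ give the target-only and pooled Lasso.

Define $g_k=\nabla\mathcal L_k(\beta_k)$ and $B_k(\Delta)=\mathcal L_k(\beta_k+\Delta)-\mathcal L_k(\beta_k)-\langle g_k,\Delta\rangle$. Our upper bounds control estimation and in-sample prediction error together:

$$\mathcal E(b)=\|b-\beta_0\|^2+B_0(b-\beta_0)/n_T.$$

**Assumption 1 (Regularity)** *The losses are convex and differentiable. For some $M\ge1$, all $k$ and all $\Delta$,*

$$M^{-1}n_k\|\Delta\|^2-M\log p\,\|\Delta\|_1^2\le B_k(\Delta)\le Mn_k\|\Delta\|^2+M\log p\,\|\Delta\|_1^2.\tag{3}$$

*Moreover, $\|g_k\|_\infty\le M\sqrt{n_k\log p}$, $\|\sum_{k\ge1}g_k\|_\infty\le M\sqrt{Kn_S\log p}$, and $s\log p\le c_0n_T$ for a sufficiently small $c_0=c_0(M)$.*

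This is a deterministic form of the curvature and concentration conditions of He et al. (2026). It does not compare different tasks, so it allows distribution shift.

**Assumption 2 (Gaussian model)** *We have $y_k=X_k\beta_k+\varepsilon_k$ and $\mathcal L_k(b)=\frac12\|y_k-X_kb\|^2$, where all entries of all $X_k$ and $\varepsilon_k$ are independent $\mathrm N(0,1)$. Moreover, $s\ge2$, $s\log p\le c_0n_T$ and $p\ge N^{C_0}$, for a sufficiently small absolute $c_0$ and a sufficiently large absolute $C_0$.*

For an $n\times p$ standard Gaussian matrix $Z$, with probability at least $1-Ce^{-cn}$, all $\Delta$ satisfy

$$\tfrac n2\|\Delta\|^2-C\log p\,\|\Delta\|_1^2\le\|Z\Delta\|^2\le2n\|\Delta\|^2+C\log p\,\|\Delta\|_1^2$$

(Agarwal et al., 2012). Together with Gaussian tail bounds, this shows that Assumption 2 implies Assumption 1 w.h.p., with an absolute $M$.

## 3. The Exact Rate of the Fused-Regularizer

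### 3.1 Matching Lower and Upper Bounds

**Theorem 3** *Under Assumption 2, for every $K\ge1$ and $h\ge0$ there is a parameter in $\Theta(s,h)$ at which, w.h.p.,*

$$\|\hat b-\beta_0\|^2\ge cR_F$$

*simultaneously for all tunings and all solutions of (2).*

Because the bound is simultaneous, it covers cross-validation and every other selection rule. It is also attained.

**Theorem 4** *There is a tuning, depending only on $(n_T,n_S,K,p,s,h,M)$, such that $\mathcal E(\hat b)\le CR_F$ whenever Assumption 1 holds and the parameters lie in $\Theta(s,h)$.*

**Corollary 5** *The largest loss relative to the minimax rate is*

$$\sup_{h\ge0}\frac{R_F}{R_*}\asymp1\vee\Big[K^{1/3}\wedge\Big(\frac{sn_T}{n_S}\Big)^{1/4}\Big].$$

Thus (2) can be tuned to the minimax rate for every $h$ exactly when $K=O(1)$ or $n_S\gtrsim sn_T$.

**Remark 6** *The implementation of He et al. (2026) always returns a solution of (2), so Theorem 3 applies to it. Take $n_S=2n_T$, $s\ge K^{4/3}$ and $n_T\gg Ks\log p$, as their conditions permit. For a suitable $h$, the implementation then misses the rate in their Corollary 5 by a factor of order at least $K^{1/3}$. That corollary concerns the constrained program, so there is no contradiction. Checking the constraint afterward cannot replace enforcing it.*

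### 3.2 Equal Weights: Two Sources Are Better Than One

The proof of Theorem 4 downweights the sources. With at least two sources, the original objective achieves the same effect by itself.

**Theorem 7** *Suppose Assumption 2 holds and $K\ge2$. There is a nonrandom tuning with $\omega=1$ such that, at every parameter in $\Theta(s,h)$, $\mathcal E(\hat b)\le CR_F$ w.h.p.*

When $N\gg n_T$, the tuning for the middle branch of (1) puts $\lambda_1$ far below the source noise level. Each source then has mean squared residual $O(n_T/N)$, so it is nearly interpolated. Different sources fit their noise with different coordinates, and their effects on the target largely cancel. A single source has no such cancellation.

**Theorem 8** *Suppose Assumption 2 holds, $K=1$ and $\omega=1$. There is a parameter in $\Theta(s,h)$ at which, with probability at least $1-p^{-c}-e^{-cs}$, all choices of $(\lambda_0,\lambda_1)$ give*

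$$\mathcal E(\hat b)\gtrsim\frac{s\log p}{N}+\min\Big\{h^2,\ \frac{h\sqrt{N\log p}}{n_T},\ \frac{s}{n_T}\Big\}.$$

*A nonrandom choice attains this rate w.h.p. throughout $\Theta(s,h)$, with $s/n_T$ replaced by $s\log p/n_T$.*

For example, let $n_S=2sn_T$, $h=\sqrt{s/n_T}$ and $s\ge\log p$. With one source, even oracle tuning has worst-case error of order at least $s/n_T$. Now cut the source in half and treat the halves as separate sources. By Theorem 7 the error drops to $O(\sqrt{s\log p}/n_T)$, a gain of order $\sqrt{s/\log p}$ from the same data.

### 3.3 Understanding the Rate

The following heuristic explains the exponent. Put $w=K\lambda_1/\lambda_0$. The sources pull a coordinate of $b_0$ toward their common value with total force at most $w\lambda_0$. Because of source noise, this force builds up over a distance of at least $\tau_S$. The penalty $\lambda_0$ therefore biases each shared coefficient by about $\tau_S/w$.

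The target loss has effective curvature at most $\lambda_0/\tau_T$. A target-specific coefficient must therefore reach about $w\tau_T$ before it can separate from the sources. The two errors sum to

$$s\tau_S^2/w^2+wh\tau_T,\qquad 1\le w\le\sqrt K.\tag{4}$$

Full use of the sources needs $w\asymp\sqrt K$, whereas the term $h\tau_T$ needs $w\asymp1$. Balancing the two gives (1).

## 4. Parameter Transfer With a Latent Center

The conflict disappears if the target has its own edge in the fusion penalty. Consider

$$\min_{\theta,b_0,\dots,b_K}\ \mathcal L_0(b_0)+\omega\sum_{k=1}^K\mathcal L_k(b_k)+\lambda_0\|\theta\|_1+\lambda_1\sum_{k=1}^K\|b_k-\theta\|_1+\lambda_2\|b_0-\theta\|_1.\tag{5}$$

This is still one $\ell_1$-penalized regression after reparametrization. Program (2) is the case $\lambda_2=\infty$.

**Theorem 9** *Suppose Assumption 1 holds, the parameters lie in $\Theta(s,h)$, and $K\tau_T(h\vee\tau_T)\le1$. Choose*

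$$\omega=1,\quad\lambda_0=4M\sqrt{Kn_S\log p},\quad\lambda_1=32M\sqrt{n_S\log p},\quad\lambda_2=2M\sqrt{n_T\log p}.$$

*Then every solution of (5) satisfies $\mathcal E(\hat b_0)\lesssim s\log p/N+(h^2\wedge h\tau_T)$.*

If $n_T\ge Ks\log p$, the condition holds for all $h\le s\tau_T$, and the bound equals $R_*$ there. One tuning thus serves the whole range in which transfer can improve the rate. For larger $h$, the theorem gives no protection against negative transfer.

## 5. Conclusion and Future Work

We have determined the best rate of the unconstrained fused-regularizer and the sample configurations in which it is minimax. The gap arises because one penalty ratio controls both the bias on shared coefficients and the detection of target-specific ones. A latent center separates these roles.

Several questions remain. The Gaussian results need $p\ge N^{C_0}$ with a large, unoptimized $C_0$, and the rates may change when $p$ is comparable to $N$. Theorem 8 leaves a logarithmic gap in its last branch, and its lower bound includes the prediction error. We have also not treated penalties chosen separately for each source or coordinate.

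## References

A. Agarwal, S. Negahban, and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *The Annals of Statistics*, 40(5), 2012.

H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67(5), 2021.

E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64(1), 1989.

S. M. Gross and R. Tibshirani. Data shared Lasso: A novel tool to discover uplift. *Computational Statistics & Data Analysis*, 101, 2016.

Z. He, Y. Sun, J. Liu, and R. Li. TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153, 2024a.

Z. He, Y. Sun, J. Liu, and R. Li. AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565, 2024b.

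Z. He, Y. Sun, J. Liu, and R. Li. High-dimensional parameter transfer with fused-regularizer. *Journal of Machine Learning Research*, 27, 2026.

X. Huang, K. Xu, D. Lee, H. Hassani, H. Bastani, and E. Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. *Journal of the American Statistical Association*, 2025.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84(1), 2022.

S. Li, L. Zhang, T. T. Cai, and H. Li. Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119(546), 2024.

X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

S. Lim and M. Kolar. Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879, 2026.

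S. S. Liu. Unified transfer learning in high-dimensional linear regression. In *AISTATS*, 2024.

E. Ollier and V. Viallon. Regression modelling on stratified data with the lasso. *Biometrika*, 104(1), 2017.

Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118(544), 2023.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5), 2009.

## Appendix A. Proof of Theorems

Write $n=n_T$, $m=n_S$, $L=\sqrt{2\log p}$ and $\eta=10^{-3}$. Let $X$ be the stacked $N\times p$ design. A vector $r\in\mathbb R^N$ has task blocks $r_0,\dots,r_K$, and $r_+=(r_1,\dots,r_K)$.

Under Assumption 2, $K,s,\log p\le N$, and $N$ and $p$ exceed any prescribed constant. We choose $C_0$ last, so union bounds over any fixed power of $N$ events are harmless. We use two facts without further comment:

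- A vector of $n_k$ independent $\mathrm N(0,v)$ entries has norm $(1\pm\eta)\sqrt{n_kv}$ w.h.p.
- If $x$ is independent of a standard Gaussian matrix $Z$ with at most $p$ columns, then $\|Z^\top x\|_\infty\le(1+\eta)L\|x\|$ w.h.p.

### A.1 Key Lemmas

The lemmas are proved in Appendix A.7. Lemmas 10–12 are under Assumption 2, with a fixed set $S$ of size at most $s$.

**Lemma 10** *W.h.p., every column of $X$ has norm at most $2\sqrt N$, and $L\|r\|\le(1+\eta)\|X_{S^c}^\top r\|_\infty$ for all $r\in\mathbb R^N$.*

Fix a nonrandom $b^\circ$ supported on $S$, and put

$$u_k=(\beta_k-b^\circ)_S,\qquad z_k=y_k-X_kb^\circ,\qquad\tilde z_k=\varepsilon_k+X_{k,S}u_k.$$

Minimize (2) subject to $b_{k,S}=b^\circ_S$ for all $k$. By Lasso duality, the value is $V+\lambda_0\|b^\circ\|_1$, where $V=\max_{r\in Q}D(r)$ and

$$D(r)=\langle r,z\rangle-\frac{\|r_0\|^2}2-\frac{\|r_+\|^2}{2\omega},\qquad Q=\Big\{r:\|X_{S^c}^\top r\|_\infty\le\lambda_0,\ \max_{k\ge1}\|X_{k,S^c}^\top r_k\|_\infty\le\lambda_1\Big\}.$$

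Applying Lemma 10 to $r$ and to its blocks padded with zeros, every $r\in Q$ satisfies

$$\|r\|\le(1+\eta)\lambda_0/L,\qquad\|r_k\|\le(1+\eta)\lambda_1/L\quad(k\ge1).\tag{A.1}$$

The next lemma locates the estimator by a separating inequality.

**Lemma 11** *Suppose $\|u_k\|\le1$ for all $k$, and $\|u_k\|_\infty\le0.96L/\sqrt m$ for $k\ge1$. For a fixed tuning, w.h.p. there is $r\in Q$ such that the following hold with $\zeta=0$ and $a_k=\langle r_k,\tilde z_k\rangle$:*

*(a) $D(r)\ge(V-\zeta\lambda_0)\vee0$.*

*(b) $X_S^\top r=\sum_{k=0}^K\frac{a_ku_k}{1+\|u_k\|^2}+\xi$, where $\|\xi\|_\infty\le2\eta\lambda_0$.*

*(c) Every solution of (2) satisfies $\lambda_0(\|\hat b_S\|_1-\|b^\circ\|_1)-\langle X_S^\top r,(\hat b-b^\circ)_S\rangle\le\zeta\lambda_0$.*

*If also $\max_k\|\beta_k\|\le1$, then w.h.p. such an $r$ exists for all tunings simultaneously, with $\zeta=N^{-2}$.*

The third lemma gives the cancellation between sources.

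**Lemma 12** *Let $K\ge2$ and fix $0<\lambda_1<\infty$. Let $r_1,\dots,r_K$ be functions of $(X,\varepsilon)$ with $\|X_{k,S^c}^\top r_k\|_\infty\le\lambda_1$. Suppose they are unchanged by any signed permutation of the columns of any one $X_{k,S^c}$, $k\ge1$. Then $\|\sum_{k\ge1}X_{k,S^c}^\top r_k\|_\infty\le1.1\sqrt K\lambda_1$ w.h.p.*

The last lemma is deterministic.

**Lemma 13** *Suppose Assumption 1 holds and the parameters lie in $\Theta(s,h)$. Let $1\le w\le\sqrt K$ and*

$$\omega\ge\frac wK\sqrt{\frac nm},\qquad\lambda_1=32M\omega m\tau_S,\qquad\lambda_0=\frac{K\lambda_1}{8w},\qquad\lambda_2\ge2Mn\tau_T.$$

*Put $\Gamma=s\tau_S^2/w^2+h(h\wedge\tau_S)+(wh\tau_T)^2$. For any solution of (5), the error $\Delta=\hat\theta-\beta_0$ splits as $e+v$, where*

$$\|e\|^2+B_0(e)/n+\tau_T^2\|\Delta\|_1^2\le C\Gamma,\tag{A.2}$$

$$\sum_{k\ge1}\big(\|\hat b_k-\hat\theta\|_1-\|\hat b_k-\beta_0-e\|_1\big)\ge K\big(\tfrac12\|v\|_1-2h\big).\tag{A.3}$$

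*If $\lambda_2=\infty$, then $\mathcal E(\hat b)\le C(\Gamma+K\lambda_1h/n)$.*

### A.2 Proof of Theorem 3

Take disjoint sets with $|S_1|=s_1=\lfloor s/2\rfloor$ and $|S_2|=d\in[1,s_1]$. Let

$$\beta_1=\dots=\beta_K=\gamma1_{S_1},\qquad\beta_0=\gamma1_{S_1}+t1_{S_2},\tag{A.4}$$

where $0\le\gamma\le c_1\tau_S$, $0\le dt\le h$ and $dt^2\le s\tau_T^2$. Here $c_1$ is a small constant. These parameters lie in $\Theta(s,h)$ and have norm at most one. We summarize a tuning by

$$\nu=\min\Big\{\frac{\omega Km}{\lambda_0},\ \frac{K\lambda_1}{\lambda_0\tau_S},\ \frac{\sqrt K}{\tau_S}\Big\}.$$

None of the events used below depends on the tuning.

**Step 1: if $\gamma\nu\le c_1$, then $\|\hat b-\beta_0\|\ge\gamma\sqrt{s_1}-2N^{-2}$.**

Apply Lemma 11 with $S=S_1$ and $b^\circ=0$. Here $z_+=\tilde z_+$. By (A.1),

$$|a_0|+\|r_0\|\|z_0\|\le C\lambda_0/\tau_T,\qquad\sum_{k\ge1}|a_k|\le\|r_+\|\|z_+\|\le C(K\lambda_1\wedge\sqrt K\lambda_0)/\tau_S.$$

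Since $D(r)\ge0$, we have $\|r_+\|^2/(2\omega)\le\|r_+\|\|z_+\|+\|r_0\|\|z_0\|$. Hence

$$\|r_+\|\|z_+\|\le4\omega\|z_+\|^2\vee\|r_0\|\|z_0\|.$$

Together these give $\sum_{k\ge0}|a_k|\le C\lambda_0(\nu+1/\tau_T)$. For small $c_1$, part (b) yields $\|X_S^\top r\|_\infty\le\lambda_0/2$. Part (c) then gives $\|\hat b_{S_1}\|_1\le2N^{-2}$, which proves the claim.

**Step 2: $\|\hat b-\beta_0\|\ge t\sqrt d/6-2N^{-2}$ in each of the following cases,** where $C_1\ge1$ is a large constant:

- (i) $t\le c_1\tau_T$;
- (ii) $t\ge\tau_T$ and $\nu\ge C_1t/(\tau_T\tau_S)$.

Apply Lemma 11 with $S=S_2$ and $b^\circ=\gamma'1_{S_2}$. Take $\gamma'=0$ in case (i) and $\gamma'=\tau_S/2\le t/2$ in case (ii). With $A=\sum_{k\ge1}a_k$, the vector $\lambda_0 1-X_S^\top r$ equals $G1-\xi$, where

$$G=\lambda_0-\frac{(t-\gamma')a_0}{1+\|u_0\|^2}+\frac{\gamma'A}{1+\|u_1\|^2}.$$

Part (c) implies $\langle G1-\xi,(\hat b-b^\circ)_S\rangle\le\lambda_0N^{-2}$. If $G\ge\lambda_0/2$, the entries of $G1-\xi$ lie in $[G/2,3G/2]$, so

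$$\tfrac32G\sqrt d\,\|\hat b-\beta_0\|\ge\langle G1-\xi,(\beta_0-\hat b)_S\rangle\ge\tfrac14Gdt-\lambda_0N^{-2}.$$

We have shown that

$$G\ge\lambda_0/2\quad\Longrightarrow\quad\|\hat b-\beta_0\|\ge t\sqrt d/6-2N^{-2}.\tag{A.5}$$

Since $|a_0|\le C\lambda_0/\tau_T$, case (i) follows.

For case (ii), let $r'=(0,\alpha\tilde z_+)$ with $\alpha=c\lambda_0\nu/(Km)\le\omega$. As $\tilde z$ is independent of $X_{S^c}$, the definition of $\nu$ ensures $r'\in Q$ for small $c$. Every $x\in Q$ satisfies $|\langle x,z-\tilde z\rangle|\le\lambda_0s\gamma\le\lambda_0/\tau_T$. Therefore

$$\frac\alpha2\|\tilde z_+\|^2-\frac{\lambda_0}{\tau_T}\le D(r')\le D(r)+\lambda_0N^{-2}\le A+a_0+\frac{2\lambda_0}{\tau_T}.$$

It follows that $A\ge c\lambda_0\nu-C\lambda_0/\tau_T$. In case (ii) we have $\nu\ge C_1/\tau_T$. For large $C_1$, we get $A\ge c\lambda_0\nu/2$ and then $\gamma'A/2\ge t|a_0|$. Thus $G\ge\lambda_0$, and (A.5) applies.

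**Step 3: choice of parameters.**

1. Take $t=0$ and $\gamma=c_1\tau_S/\sqrt K$. Step 1 applies to every tuning, and $s_1\gamma^2\asymp s\log p/N$.
2. If $h>0$, take $\gamma=0$, $t=h\wedge c_1\tau_T$ and $d=\lfloor h/t\rfloor\wedge s_1$. Step 2(i) applies, and $dt^2\asymp\min\{h^2,h\tau_T,s\tau_T^2\}$.
3. If $\tau_T\le h\le s\tau_S^2/\tau_T$, take
$$t=h\wedge(s\tau_S^2\tau_T^2/h)^{1/3},\qquad d=\lfloor h/t\rfloor\wedge s_1,\qquad\gamma=\frac{c_1\tau_T\tau_S}{C_1t}.$$
Then $t\ge\tau_T$, $h/t\le s$ and $dt^2\le ht\le s\tau_S^2$. Every tuning falls under Step 1 or Step 2(ii). Both $s_1\gamma^2$ and $dt^2$ are at least a constant multiple of $ht=h^2\wedge(s\tau_S^2)^{1/3}(h\tau_T)^{2/3}$.

Outside the range of the third choice, $R_F\asymp R_*$. Hence the largest of the available bounds has order $R_F$. Since $R_F\ge1/N$, the remainder $2N^{-2}$ is negligible. ∎

### A.3 Proof of Theorem 4 and Corollary 5

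We attain each branch of (1) separately.

*Pooling.* Take $\omega=1$, $\lambda_1=\infty$ and $\lambda_0=N\mu$, where $\mu=4M\sqrt{\log p/N}+h/\sqrt s$. Let $\Delta=\hat b-\beta_0$. Comparing the objective at $\hat b$ and $\beta_0$ gives

$$\frac1N\sum_{k\ge0}B_k(\hat b-\beta_k)+\frac\mu2\|\Delta\|_1\le2\mu\sqrt s\|\Delta\|+Ch^2.$$

Thus $\|\Delta\|_1\le C\sqrt s(\|\Delta\|+h)$. By (3),

$$\|\Delta\|^2\le C(\mu\sqrt s\|\Delta\|+h^2)+Cs\tau_T^2(\|\Delta\|^2+h^2).$$

Since $s\tau_T^2\le c_0$, this bounds $\|\Delta\|^2$. The upper bound in (3) then gives $\mathcal E(\hat b)\lesssim s\log p/N+h^2$.

*Target only.* With $\lambda_1=0$, the same argument for task $0$ alone gives $\mathcal E(\hat b)\lesssim s\tau_T^2$.

*Middle branch.* Use Lemma 13 with $\lambda_2=\infty$ and $\omega=(w/K)\sqrt{n/m}$. Then $K\lambda_1/n=32Mw\tau_T$, so $\mathcal E(\hat b)$ is at most a constant times (4) whenever $wh\tau_T\lesssim1$. Choose $w=(s\tau_S^2/(h\tau_T))^{1/3}$, clipped to $[1,\sqrt K]$. Then

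$$\frac{s\tau_S^2}{w^2}\le\frac{s\tau_S^2}K+(s\tau_S^2)^{1/3}(h\tau_T)^{2/3},\qquad wh\tau_T\le h\tau_T+(s\tau_S^2)^{1/3}(h\tau_T)^{2/3}.$$

We need this branch only when the last expression is at most $s\tau_T^2\le1$. This proves Theorem 4.

For the corollary, put $x=h/\tau_T$ and $q=sn/m$. The ratio $R_F/R_*$ is at most $2$ unless $1\le x\le q$. In that range it has order

$$1+\frac{x^2\wedge q^{1/3}x^{2/3}}{q/K+x}.$$

The fraction is at most $x\wedge(q/x)^{1/3}\le q^{1/4}$, and at most $K^{1/3}$ by the AM–GM inequality. The smaller bound is attained up to a constant at $x=(q/K)\vee q^{1/4}$. ∎

### A.4 Proof of Theorem 7

The first and last branches were obtained with $\omega=1$. If $N\le C_2n$ for a large constant $C_2$, the target-only Lasso already attains $R_F$. We may therefore assume $N>C_2n$. As in Appendix A.3, it suffices to bound $\mathcal E(\hat b)$ by a constant times (4) when $wh\tau_T\lesssim1$ and

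$$\lambda_0=200L\sqrt n,\qquad\lambda_1=w\lambda_0/K,\qquad1.1\le w\le0.8\sqrt K.$$

This range of $w$ is nonempty for $K\ge2$, and $\sqrt K\lambda_1\le0.8\lambda_0$.

Let $F(b_0)$ be objective (2) minimized over $b_1,\dots,b_K$. Let $F^0$ be the same function for the responses $y_k^0=X_k\beta_0+\varepsilon_k$. Shifting each $b_k$ by $\beta_k-\beta_0$ shows that $|F-F^0|\le K\lambda_1h$. Source $k$ contributes to $F^0(b)$ the convex function

$$\max\big\{\langle x,y_k^0-X_kb\rangle-\tfrac12\|x\|^2:\ \|X_k^\top x\|_\infty\le\lambda_1\big\}.$$

Its gradient is $-X_k^\top r_k(b)$, where $r_k(b)$ is the unique maximizer. Let $S_0=\operatorname{supp}\beta_0$, and let $\check b$ be the unique minimizer of $F^0$ among vectors supported on $S_0$.

**Step 1: $\check b$ minimizes $F^0$ globally.** Lemma 12 with $S=\emptyset$ gives $\|\sum_{k\ge1}X_k^\top r_k(\beta_0)\|_\infty\le0.88\lambda_0$. Also $\|X_0^\top\varepsilon_0\|_\infty\le0.02\lambda_0$. From $F^0(\check b)\le F^0(\beta_0)$ and convexity,

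$$\tfrac12\|X_0(\check b-\beta_0)\|^2\le2\lambda_0\sqrt s\,\|\check b-\beta_0\|.$$

By (3), $\|X_0(\check b-\beta_0)\|^2\le Cs\log p\le n/4$. The residual $y_0-X_0\check b$ thus has norm at most $2\sqrt n$. It is independent of $X_{0,S_0^c}$, so its inner products with those columns are at most $0.02\lambda_0$ in absolute value.

The vectors $r_k(\check b)$ satisfy Lemma 12 with $S=S_0$. Hence, outside $S_0$, the gradient of the smooth part of $F^0$ at $\check b$ is bounded by $0.9\lambda_0$. Combined with optimality on $S_0$, this gives, for all $b$,

$$F^0(b)\ge F^0(\check b)+\tfrac12\|X_0(b-\check b)\|^2+0.1\lambda_0\|b_{S_0^c}\|_1.\tag{A.6}$$

**Step 2: $\|\check b-\beta_0\|_\infty\le\gamma:=1.05L/(w\sqrt m)$.** Fix $j\in S_0$. Apply Lemma 11 to the responses $y^0$, with $S=\{j\}$, $b_j^\circ=\beta_{0,j}+\gamma$ and $\zeta=0$. All $u_k$ equal $-\gamma$. Let $\beta'$ be $\beta_0$ with coordinate $j$ set to zero. Then

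$$V=D(r)\le\langle r,\tilde z\rangle+\lambda_0\|\beta'\|_1.$$

To bound $V$ below, put $r'_k=\lambda_1\tilde z_k/\big((1+\eta)L\|\tilde z_k\|\big)$ for $k\ge1$. By independence, outside coordinate $j$ the vectors $X_k^\top r'_k$, $\sum_{k\ge1}X_k^\top r'_k$ and $X_0^\top\tilde z_0$ are bounded in sup-norm by $\lambda_1$, $0.8\lambda_0$ and $0.02\lambda_0$. Weak duality for each source gives

$$V-\lambda_0\|\beta'\|_1\ge\sum_{k\ge1}\Big(\langle r_k',\tilde z_k\rangle-\frac{\|r'_k\|^2}2\Big)+\min_\Delta\Big\{\frac{\|X_0\Delta\|^2}2+0.1\lambda_0\|\Delta\|_1-2\lambda_0\|\Delta_{S_0}\|_1\Big\}.$$

The expression in braces is negative only if $\|\Delta\|_1\le20\sqrt s\|\Delta\|$. By (3), its minimum is at least $-Cs\log p$.

Set $H=K\lambda_1\sqrt m/L=200w\sqrt{nm}$. For small $c_0$ and large $C_2$,

$$\sum_{k\ge1}\langle r'_k,\tilde z_k\rangle\ge(1-2\eta)H,\qquad\frac12\sum_{k\ge1}\|r'_k\|^2\le80H\sqrt{\frac n{Km}}\le\eta H,\qquad Cs\log p\le\eta H.$$

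Thus $\langle r,\tilde z\rangle\ge(1-4\eta)H$. Since $\gamma H=1.05\lambda_0$ and $\gamma^2\le\eta$, part (b) gives $X_{\{j\}}^\top r<-\lambda_0$. Part (c) then forces $\check b_j\le b_j^\circ$. The opposite sign is symmetric, and a union bound over $j\in S_0$ proves the claim. It follows that $\mathcal E(\check b)\lesssim s\tau_S^2/w^2$.

**Step 3: restoring the contrasts.** We have $F^0(\hat b)\le F^0(\check b)+2w\lambda_0h$. By (A.6),

$$\|X_0(\hat b-\check b)\|^2/n\le Cwh\tau_T,\qquad\|\hat b-\check b\|_1\le\sqrt s\|\hat b-\check b\|+20wh.$$

Now (3) gives $\|\hat b-\check b\|^2\lesssim wh\tau_T+(wh\tau_T)^2$. Together with Step 2, this proves the bound (4). ∎

### A.5 Proof of Theorem 8

For the upper bound, Appendix A.3 supplies the first and last branches. Lemma 13 with $K=w=\omega=1$ supplies the middle one.

For the lower bound, Theorem 3 lets us assume that the minimum in the statement exceeds $s\log p/N$. Put $T=c_2\sqrt{N\log p}/n$ with $c_2$ small. If $h^2\wedge hT>s/n$, decrease $h$ until equality holds. Use the parameters (A.4), now with

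$$\gamma=n^{-1/2},\qquad t=h\wedge T,\qquad d=\lfloor h/t\rfloor.$$

Since $nT^2\ge3$, we have $d\le s_1$. Also $\|\beta_0\|\le1$. It suffices to show $\mathcal E(\hat b)\gtrsim dt^2$.

**Case 1: $\lambda_1\le\lambda_0$.** Let $\Delta=\hat b-\beta_0$, and let $x_j$ be column $j$ of $X_0$. With the stated probability, at least $s_1/4$ indices $j\in S_1$ have $x_j^\top\varepsilon_0\le-\sqrt n/2$. Consider such a $j$. If $\hat b_j\le0$, then $|\Delta_j|\ge n^{-1/2}$. Otherwise, optimality gives $x_j^\top(\varepsilon_0-X_0\Delta)\ge\lambda_0-\lambda_1\ge0$, so $|x_j^\top X_0\Delta|\ge\sqrt n/2$.

By (3), $\|X_{0,S_1}^\top X_0\Delta\|^2\le Cn\|X_0\Delta\|^2$. Summing over these indices yields $\mathcal E(\hat b)\gtrsim s/n\ge dt^2$.

**Case 2: $\lambda_1>\lambda_0$.** Apply Lemma 11 with $S=S_2$ and $b^\circ=0$. The derivation of (A.5) still applies, so for small $c_2$ it suffices to prove

$$a_0\le C\lambda_0n/\sqrt{N\log p}.\tag{A.7}$$

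Write $Z=X_{S^c}$, with blocks $Z_0,Z_1$, and regard $\beta_1$ as a vector on $S^c$. Consider two ordinary Lasso problems with penalty $\lambda_0$.

- The first has data $(Z_1,z_1)$, value $V_1$ and minimum-norm solution $b'$.
- The second has design $Z$ and response $z^*=\tilde z^*+Z\beta_1$, where $\tilde z^*=(2\tilde z_0,\tilde z_1)$. It has value $V_2$ and residual $r^*$.

The triangle inequality for the penalties gives $V\ge V_1$. Weak duality gives $D(r)+a_0\le V_2$. Hence $a_0\le V_2-V_1+\lambda_0N^{-2}$. Moreover,

$$V_2\le\langle r^*,z^*-Zb'\rangle-\tfrac12\|r^*\|^2+\lambda_0\|b'\|_1\le V_1+\|r_0^*\|\,\|2\tilde z_0+Z_0(\beta_1-b')\|.$$

We bound the two norms for fixed $\lambda_0$. Duality and Lemma 10 give $\lambda_0\|b'\|_1\le V_1\le C\lambda_0/\tau_S$. Also $\|Z_1b'\|\le2\|z_1\|\le C\sqrt m$. By (3), $\|b'\|\le C$. Since $b'$ is independent of $Z_0$, the second norm is at most $C\sqrt n$.

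The vector $\tilde z^*$ is independent of $Z$. Replacing $Z$ by $OZ$, for an orthogonal $O$ fixing $\tilde z^*$, replaces $r^*$ by $Or^*$. The component of $r^*$ orthogonal to $\tilde z^*$ therefore has a uniformly distributed direction. Since $\|\tilde z_0^*\|/\|\tilde z^*\|\le C\sqrt{n/N}$, we get

$$\|r_0^*\|\le C\sqrt{n/N}\,\|r^*\|\le C\sqrt{n/N}\,\lambda_0/L.$$

Thus $(V_2-V_1)/\lambda_0\le Cn/\sqrt{N\log p}$. The events that depend on $\lambda_0$ fail with probability at most $Ce^{-cn}$.

By duality and Lemma 10, each $V_i/\lambda_0$ is the maximum of a linear function of $\rho$ minus $\lambda_0\|\rho\|^2/2$, over a subset of the unit ball that does not depend on $\lambda_0$. It is therefore $1$-Lipschitz in $\lambda_0$ and lies in $[0,CN/\lambda_0]$. A union bound over $\lambda_0\in N^{-2}\{1,\dots,N^6\}$ proves (A.7) for all $\lambda_0$. ∎

### A.6 Proof of Theorem 9

Lemma 13 applies with $\omega=1$ and $w=\sqrt K$. Move $\hat\theta$ to $\beta_0+e$ and keep all $\hat b_k$ fixed. Optimality and (A.3) give

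$$K\lambda_1\big(\tfrac12\|v\|_1-2h\big)\le(\lambda_0+\lambda_2)\|v\|_1\le\tfrac14K\lambda_1\|v\|_1.$$

Hence $\|v\|_1\le8h$.

Let $\Delta_0=\hat b_0-\beta_0$. Move only $\hat b_0$ to $\beta_0+x$. Since $\|g_0\|_\infty\le\lambda_2/2$,

$$B_0(\Delta_0)+\tfrac12\lambda_2\|\Delta_0-\Delta\|_1\le B_0(x)+\tfrac32\lambda_2\|x-\Delta\|_1.$$

By (A.2) and (3), the right side is at most $Cn(\Gamma+h\tau_T)$ for $x=e$, and at most $Cn(\Gamma+h^2)$ for $x=\Delta$. Put $Y=\Gamma+h(h\wedge\tau_T)$. Then $B_0(\Delta_0)/n\lesssim Y$ and $\tau_T^2\|\Delta_0\|_1^2\lesssim Y+Y^2$. By (3), $\mathcal E(\hat b_0)\lesssim Y+Y^2$.

Finally,

$$Kh^2\tau_T^2=h(h\wedge\tau_T)\cdot K\tau_T(h\vee\tau_T)\le h(h\wedge\tau_T).$$

Thus $Y\lesssim s\log p/N+h(h\wedge\tau_T)\lesssim1$, which finishes the proof. ∎

### A.7 Proof of Lemmas

**Proof of Lemma 10.** The column bound follows from Gaussian concentration. For large $p$, a standard normal exceeds $(1-\eta/2)L$ in absolute value with probability at least $p^{-1+\eta/2}$. For a fixed unit vector $u$, therefore,

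$$\mathbb P\big(\|X_{S^c}^\top u\|_\infty\le(1-\eta/2)L\big)\le\exp(-p^{\eta/2}/2).$$

Take a union bound over an $N^{-1}$-net of the sphere, of size at most $(3N)^N$. Passing from the net to the sphere costs at most $2/\sqrt N$, and $(1-\eta/2)L-2/\sqrt N\ge L/(1+\eta)$. ∎

**Proof of Lemma 11.** Gaussian regression gives

$$X_{k,S}=\frac{\tilde z_ku_k^\top}{1+\|u_k\|^2}+W_k.$$

The stacked matrix $W$ is independent of $(\tilde z,X_{S^c})$. Its rows are independent centered Gaussian vectors with covariance at most $I$. If $r$ is a function of $(\tilde z,X_{S^c})$, then

$$\|W^\top r\|_\infty\le\eta L\|r\|,\qquad\|W_k^\top r_k\|_\infty\le\eta L\|r_k\|\quad(k\ge1),\tag{A.8}$$

except with probability $2(K+1)sp^{-\eta^2}$.

Suppose $r\in Q$ satisfies (a) and (A.8). Then (A.1) gives (b), and for $k\ge1$,

$$\|X_{k,S}^\top r_k\|_\infty\le\big(0.96(1+\eta)^2+2\eta\big)\lambda_1\le\lambda_1.$$

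Bound each squared loss below by its Fenchel inequality at $r_k$. The terms in $b_k-b_0$ and in $b_{0,S^c}$ are absorbed by their penalties. The objective at any point is thus at least

$$D(r)-\langle X_S^\top r,(b_0-b^\circ)_S\rangle+\lambda_0\|b_{0,S}\|_1.$$

Its minimum is at most $V+\lambda_0\|b^\circ\|_1$, which proves (c). For a fixed tuning, take $r$ to be the maximizer of $D$ on $Q$.

For the simultaneous statement we construct a finite family of directions. Now $\|z\|\le3\sqrt N$ w.h.p. Put $\kappa(\rho)=\max_{k\ge1}\|X_{k,S^c}^\top\rho_k\|_\infty$. For each $x\in(N^{-4}\mathbb Z\cap[0,N])^3$, let $\rho^x$ be the minimum-norm maximizer of $\langle\rho,z\rangle$ subject to

$$\|X_{S^c}^\top\rho\|_\infty\le1,\qquad\|\rho_0\|\le x_1,\qquad\|\rho_+\|\le x_2,\qquad\kappa(\rho)\le x_3.$$

There are at most $N^{16}$ such vectors, each a function of $(\tilde z,X_{S^c})$. W.h.p., (A.8) holds for all their multiples.

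Given a tuning, let $\lambda_0\rho$ maximize $D$ on $Q$. By Lemma 10, $\|\rho\|\le1$, $\kappa(\rho)\le2\sqrt N$ and $\|\rho_+\|\le\sqrt K\kappa(\rho)$. Round $(\|\rho_0\|,\|\rho_+\|,\kappa(\rho))$ down to a grid point $x$.

Scaling down the blocks $\rho_0$ and $\rho_+$ meets the last three constraints and moves $\rho$ by at most $2N^{-7/2}$. Dividing the result by $1+4N^{-3}$ restores the first constraint. The total displacement is at most $6N^{-3}$, so $\langle\rho^x,z\rangle\ge\langle\rho,z\rangle-N^{-2}$.

The vector $r=\lambda_0\rho^x$ lies in $Q$, and its two quadratic terms in $D$ are no larger than those of $\lambda_0\rho$. Hence $D(r)\ge V-\lambda_0N^{-2}$. If $D(r)<0$, take $r=0$ instead. This proves (a). ∎

**Proof of Lemma 12.** Put $\vartheta=L/\sqrt K$, $\psi(x)=\cosh(\vartheta(|x|\wedge L))$ and $\mu=\exp((1+\eta)^2\vartheta^2/2)$. Fix $k$ and a vector $u$ with $\|u\|\le1+\eta$. The variables $\psi((X_k^\top u)_j)$, $j\in S^c$, are independent, lie in $[0,e^{\vartheta L}]$, and have mean at most $\mu$. Chernoff's bound with parameter $e^{-\vartheta L}/K$ shows that, except with probability $e^{-N^2}$, their average is at most

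$$(1+1/K)\mu+2KN^2e^{\vartheta L}/p\le(1+2/K)\mu.$$

Here we used $e^{\vartheta L}/p=e^{\vartheta^2/2-(L-\vartheta)^2/2}\le\mu p^{-0.08}$, which holds because $K\ge2$.

Take a union bound over $k$ and an $N^{-3}$-net of the ball. Since $\log\psi$ is $\vartheta$-Lipschitz, w.h.p. the average is at most $e^{3/K}\mu$ for all $k$ and $u$. By Lemma 10 this applies to $u=Lr_k/\lambda_1$, for which the truncation is inactive.

By the assumed invariance, we may apply independent uniform signed permutations to the vectors $X_{k,S^c}^\top r_k$ without changing their joint law. Condition on data in the event just described. Each coordinate of the permuted sum, multiplied by $L/\lambda_1$, has moment generating function at $\pm\vartheta$ at most $e^3\mu^K=e^3p^{(1+\eta)^2}$. Its absolute value exceeds $1.1L\sqrt K$ with probability at most $2e^3p^{(1+\eta)^2-2.2}$. A union bound over coordinates finishes the proof. ∎

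**Proof of Lemma 13.** Set $\beta'_k=\beta_k$ if $h\ge\tau_S$, and $\beta'_k=\beta_0$ otherwise. Put

$$S_0=\operatorname{supp}\beta_0,\quad\Delta_k=\hat b_k-\beta'_k,\quad U=\frac1K\sum_{k\ge1}\|\Delta_k-\Delta\|_1,\quad H=h(h\wedge\tau_S).$$

The tuning ensures $\|g_0\|_\infty\le(\lambda_0/4)\wedge(\lambda_2/2)$, $\omega\|\sum_{k\ge1}g_k\|_\infty\le\lambda_0/4$ and $\omega\|g_k\|_\infty\le\lambda_1/2$ for $k\ge1$. Compare the solution with the point $\theta=b_0=\beta_0$, $b_k=\beta_k'$. Writing $\Delta_k=\Delta+(\Delta_k-\Delta)$ in the linear terms gives

$$\omega\sum_{k\ge1}B_k(\hat b_k-\beta_k)+\frac{\lambda_0}2\|\Delta\|_1+\frac{K\lambda_1}2U\le2\lambda_0\|\Delta_{S_0}\|_1+C\omega KmH.$$

The last term bounds $2K\lambda_1h$ if $h\ge\tau_S$, and $\omega\sum_kB_k(\beta_0-\beta_k)$ otherwise.

Let $\mathcal G=\{k\ge1:\|\Delta_k-\Delta\|_1\le8U\}$, so that $|\mathcal G|\ge7K/8$. Let $E^2=K^{-1}\sum_{k\in\mathcal G}\|\Delta_k\|^2$. Averaging over $\mathcal G$ gives $\|\Delta_{S_0}\|_1\le2\sqrt sE+U$. With $\mu=\lambda_0/(\omega Km)=4M\tau_S/w$ and $K\lambda_1\ge8\lambda_0$, we obtain

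$$\frac1{Km}\sum_{k\ge1}B_k(\hat b_k-\beta_k)+\frac\mu2(\|\Delta\|_1+U)\le4\mu\sqrt sE+CH.$$

Hence $\|\Delta\|_1$ and all $\|\Delta_k\|_1$ with $k\in\mathcal G$ are at most $C(\sqrt sE+wh)$. Applying (3) to these sources,

$$E^2\le C(\mu\sqrt sE+H)+C\tau_S^2(sE^2+w^2h^2).$$

Since $s\tau_S^2\le s\tau_T^2\le c_0$, it follows that $E^2+\tau_T^2\|\Delta\|_1^2\le C\Gamma$.

Define $e_j$ by clipping $\Delta_j$ to $[-t_j,t_j]$, where $t_j=(8/K)\sum_{k\in\mathcal G}|\Delta_{k,j}|$, and let $v=\Delta-e$. Then $\|e\|\le8E$ and $\|e\|_1\le\|\Delta\|_1$. With (3), this proves (A.2).

For each $j$, at least $3K/4$ sources satisfy $|\Delta_{k,j}|\le t_j$. For these sources, $|\Delta_j-\Delta_{k,j}|-|e_j-\Delta_{k,j}|=|v_j|$. For the others, this difference is at least $-|v_j|$. Summing over $j$ and $k$, and using $\|\beta'_k-\beta_0\|_1\le h$, proves (A.3).

If $\lambda_2=\infty$, move $\hat b_0=\hat\theta$ to $\beta_0+e$. Optimality and (A.3) give

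$$B_0(\Delta)\le B_0(e)+\big(\tfrac54\lambda_0-\tfrac12K\lambda_1\big)\|v\|_1+2K\lambda_1h\le B_0(e)+2K\lambda_1h.$$

The bound on $\mathcal E(\hat b)$ now follows from (A.2) and (3). ∎
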